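\documentclass[11pt,a4paper,DIV=12]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\id}{\operatorname{Id}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Normal approximation from a single moment bound for functionals of bounded degree with small influences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

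\maketitle

\begin{abstract}
  We study functionals of degree at most $d$ of independent, or conditionally
  independent, random variables. The fourth moment theorem of de Jong does not
  extend to such sums of chaoses: already for $d=2$, no finite number of
  Gaussian moments forces a Gaussian limit. We show that an upper bound on one
  high moment takes its place. For a standardised functional $F$ of independent
  random variables and any $p\ge2$, the Wasserstein distance to the Gaussian
  distribution is at most $Cd^{C}\|F\|_{p}(p^{-1}\log p+\bar\rho^{2})$. Here
  $\bar\rho^{2}$ is the mean of the largest conditional variance of $F$ given
  all the variables but one. For fixed degree and asymptotically negligible
  coordinates, we deduce necessary and sufficient conditions for a limit law to
  be Gaussian, with no moment assumption. Under the same two restrictions, we
  prove that the Malliavin--Stein conditions are necessary for the asymptotic
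  normality of standardised, conditionally centred functionals of conditionally
  independent random variables. The results apply to every motif count in every
  dissociated exchangeable random hypergraph of Aldous--Hoover form, whatever
  its sparsity.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

By a theorem of de Jong \cite{dejong}, a standardised degenerate U-statistic of
fixed order with small influences is asymptotically normal as soon as its
fourth moment tends to $3$. Quantitative versions are given in
\cite{DP,dobler}, and the analogue on the Wiener space is due to Nualart and
Peccati \cite{NP}. Decreusefond and Vuong \cite{DV} carried this theory over to
conditionally independent random variables, in order to study motif counts in
exchangeable random hypergraphs. However, a motif count does not lie in one
chaos. It is a sum of several chaoses, and its asymptotic normality is obtained
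in \cite{DV} from sufficient conditions on the gradient and on the carr\'e du
champ, which are checked in one model. Two questions arise. What replaces the
fourth moment theorem for a sum of chaoses? Are the conditions given by the
Malliavin--Stein method necessary?

It is known that four moments do not suffice for sums of Wiener chaoses
\cite{BKS}. We show that no finite number of moments suffices, even for
symmetric U-statistics of order two (Proposition~\ref{prop:moments}). The right
hypothesis is not an identity between moments but an inequality. Let $F$ be a
centred functional of independent random variables $(X_{a})$, of degree at most
$d$ and of variance $1$. Our main result (Theorem~\ref{thm:main}) implies that,
for every $p\ge2$,
\begin{equation}
  \label{eq:intro}
  d_{W}\bigl(F,\Normal(0,1)\bigr)\le Cd^{C}\,\|F\|_{p}\Bigl(\frac{\log p}{p}
  +\E\bigl[\max_{a}\var(F\mid X_{b},\,b\neq a)\bigr]\Bigr),
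\end{equation}
where $C$ is an absolute constant. Thus, when the degree is low and the
influences are small, concentration at the scale of the standard deviation
implies normality. If $\|F\|_{p}$ is of order $\sqrt p$, the logarithm
disappears and the first term is of order $p^{-1/2}$. Binomial distributions
show that neither this rate nor, in general, the logarithm can be improved
(Example~\ref{ex:binomial}).

This answers the second question. Fix $d$ and assume, as in Feller's theorem,
that each coordinate is asymptotically negligible. For independent variables, a
limit law $Y$ is then Gaussian if and only if
$\liminf_{p}\|Y\|_{p}\,p^{-1}\log p=0$. This happens if and only if the largest
jump vanishes and the sum of the squared jumps becomes deterministic
(Theorem~\ref{thm:levy}). The functionals need not be integrable. For
conditionally independent variables and conditionally centred functionals of
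variance $1$, asymptotic normality is equivalent to Lindeberg's condition
together with the convergence of $\Gamma(F,-\mathsf{L}^{-1}F)$ to $1$
(Theorem~\ref{thm:feller}). In particular, the fluctuations of the conditional
variance, which appear in the bounds of \cite{DV}, can never be compensated by
another departure from normality.

In a dissociated exchangeable random hypergraph, symmetry takes care of the
influences. Hence \eqref{eq:intro} holds without its last term, for $p\le n$,
for any motif count centred at its mean or at its conditional mean
(Theorem~\ref{thm:motif}). We also obtain a necessary and sufficient condition
for the asymptotic normality of these counts
(Theorem~\ref{thm:motif-iff}). The Aldous--Hoover kernel may depend on the
number $n$ of vertices in an arbitrary way. Such conditions were known in
particular models: the Erd\H{o}s--R\'enyi graph \cite{rucinski}, hypergraphs
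with independent edges \cite{MNS}, the layered model of \cite{DV} and vertex
sampling in a fixed graph \cite{BDM}. For graphon models, see \cite{BCJ,CCCB}.

For $d=1$, our qualitative results are the classical theorems of Lindeberg,
Feller, L\'evy and Raikov \cite{GK}, together with the fact that an infinitely
divisible law with tails lighter than Poisson tails is Gaussian
\cite[Section~26]{sato}. For polynomials of fixed degree in Gaussian variables,
a bound like \eqref{eq:intro} can be deduced from the two-sided moment
estimates of \cite{latala,AW}; see also \cite{HMP} for a criterion of normality
in a Wiener chaos. Those arguments rely on Gaussian inputs, whereas ours are
arbitrary and may create Poisson limits. Our proof bounds the first two
derivatives of $F$, in random directions, by $\|F\|_{p}$. It combines a change
of measure with Markov's inequality for polynomials. The use of the latter to
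bound sensitivities goes back to \cite{NS}, and its vector-valued form is used
on the discrete cube in \cite{EI}. Stein's method is then applied in the spirit
of the second order Poincar\'e inequalities of \cite{chatterjee}.

Section~\ref{sec:structure} contains the inequalities on the gradient.
Section~\ref{sec:normal} deals with normal approximation, from the quantitative
bound to the necessary and sufficient conditions. Section~\ref{sec:appli}
treats random hypergraphs.

\section{Malliavin structure and gradient inequalities}
\label{sec:structure}

\subsection{Setting}

We use the structure of \cite{DV}. Let $A$ be a finite set. The random
variables $Z$ and $X=(X_{a},\,a\in A)$ take values in Polish spaces, and the
$X_{a}$'s are conditionally independent given $Z$. Let $X'$ be a conditionally
independent copy of $X$. For a functional $F=F(Z,X)$ and $B\subset A$, we obtain
$F^{B}$ by replacing $X_{a}$ with $X'_{a}$ for $a\in B$. Set
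\begin{equation*}
  \Delta_{T}F:=\sum_{B\subset T}(-1)^{|B|}F^{B},\qquad
  \cE_{B}F:=\E[F^{B}\mid Z,X],\qquad D_{a}:=\id-\cE_{a},\qquad
  D_{T}:=\prod_{a\in T}D_{a},
\end{equation*}
where we write $a$ for $\{a\}$. Thus $\Delta_{a}F=F-F^{\{a\}}$ is the jump of
$F$ when $X_{a}$ is resampled.

\begin{definition}
  Let $d\ge1$. A functional has degree at most $d$ if it is a sum of measurable
  functions, each of which depends on $Z$ and on at most $d$ of the $X_{a}$'s.
\end{definition}

In this case, $\Delta_{T}F=0$ for $|T|>d$. Any $F\in L^{2}$ is the orthogonal
sum of its Hoeffding components $F_{M}$, $M\subset A$, and
$D_{T}F=\sum_{M\supset T}F_{M}$. Its chaos components are
$\pi_{j}F:=\sum_{|M|=j}F_{M}$, and it has degree at most $d$ if and only if
$\pi_{j}F=0$ for $j>d$. With $\mathsf{L}=-\sum_{a}D_{a}$, set
\begin{equation*}
  \hat F:=-\mathsf{L}^{-1}\bigl(F-\E[F\mid Z]\bigr)=\sum_{j\ge1}\frac{\pi_{j}F}{j},
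  \qquad
  \Gamma(F,G):=\frac12\sum_{a}\E[\Delta_{a}F\,\Delta_{a}G\mid Z,X].
\end{equation*}
We measure the size of the gradient by
\begin{equation*}
  S(F)^{2}:=\sum_{a}\cE_{a}\bigl[(D_{a}F)^{2}\bigr],\qquad
  R(F)^{2}:=\max_{a}\cE_{a}\bigl[(D_{a}F)^{2}\bigr],\qquad
  L_{r}(F):=\sum_{a}\|D_{a}F\|_{r}^{r},
\end{equation*}
and we set $\bar\rho(F):=\|R(F)\|_{2}$. Note that
$\bar\rho(F)^{4}\le\|R(F)\|_{4}^{4}\le L_{4}(F)$.

When $Z$ is constant, we speak of the independent case and denote by $\mu_{a}$
the distribution of $X_{a}$. An inequality proved in this case holds in general
under the conditional probability given $Z$. The rest of this section is in the
independent case, where $\var[F]\le L_{2}(F)=\|S(F)\|_{2}^{2}\le d\var[F]$ if
$F$ has degree at most $d$.

Throughout, $C$ is an absolute constant and $K$ a constant which only depends
on $d$. Both may change at each occurrence. We write $x\lesssim y$ for
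$x\le Cd^{C}y$, and $p':=p/(p-1)$. We denote by $d_{W}$ the 1-Wasserstein
distance and by $\Normal$ a standard Gaussian random variable, independent of
everything else.

\subsection{Square functions}

We need the inequalities of Markov and of Chebyshev, see \cite{rivlin}. By
duality, they hold for a polynomial $Q$ of degree at most $d$ with coefficients
in any normed space. With $\theta_{0}:=1/(4d^{2})$, they give
\begin{equation}
  \label{eq:markov}
  \max_{[0,h]}\|Q'\|\le\frac{2d^{2}}{h}\max_{[0,h]}\|Q\|
  \qquad\text{and}\qquad
  \|Q(0)\|\le4\max_{[\theta_{0},1/2]}\|Q\|.
\end{equation}
Indeed, the value of the $d$-th Chebyshev polynomial at $1+2/d^{2}$ is at most
$\cosh2<4$.

\begin{lemma}
  \label{lem:hat}
  Let $r\ge2$, $\alpha\ge0$, $H\in L^{r}$ and $H'\in L^{2}$.
  \begin{enumerate}
    \item $\cov(H,H')=\sum_{a}\E[H'\,D_{a}\hat H]$ and
          $\|S(\hat H)\|_{2}^{2}\le\var[H]$.
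    \item $\|D_{a}\hat H\|_{r}\le\|D_{a}H\|_{r}$ and
          $\|\alpha S(\hat H)+R(\hat H)\|_{r}\le\|\alpha S(H)+R(H)\|_{r}$.
    \item If $H$ is centred and has degree at most $d$, then
          $\|\hat H\|_{r}\le2d^{2}\|H\|_{r}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Item 1 is read on the chaos decomposition. Let $P_{t}=\sum_{j}e^{-jt}\pi_{j}$
  be the Markov semigroup which refreshes each coordinate at rate $1$, and
  $P_{t}^{(a)}$ the one which leaves $X_{a}$ unchanged. Then
  $D_{a}\hat H=\int_{0}^{\infty}e^{-t}P^{(a)}_{t}D_{a}H\,dt$, see
  \cite[Theorem~2.3]{DV}. By Minkowski's inequality,
  \begin{equation*}
    \bigl(\cE_{a}[(D_{a}\hat H)^{2}]\bigr)^{1/2}\le
    \int_{0}^{\infty}e^{-t}P_{t}\Bigl[\bigl(\cE_{a}[(D_{a}H)^{2}]\bigr)^{1/2}\Bigr]\,dt.
  \end{equation*}
  Item 2 follows by convexity. For item 3, the polynomial
  $Q(s):=\sum_{j}s^{j}\pi_{j}H$ vanishes at $0$ and satisfies
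  $\|Q(s)\|_{r}\le\|H\|_{r}$ on $[0,1]$. Hence
  $\|Q(s)\|_{r}\le2d^{2}s\|H\|_{r}$ by \eqref{eq:markov}, and
  $\hat H=\int_{0}^{1}s^{-1}Q(s)\,ds$.
\end{proof}

\begin{lemma}
  \label{lem:square}
  Let $r\ge2$ and let $F\in L^{r}$ have degree at most $d$. Then
  $\|S(F)\|_{r}\le7d^{2}\|F\|_{r}$ and, for $j\ge0$,
  \begin{equation}
    \label{eq:square}
    \sum_{|T|=j}\|D_{T}F\|_{r}^{r}\le(7d^{2})^{jr}\,\|F\|_{r}^{r}.
  \end{equation}
  Moreover, \eqref{eq:square} remains true, with the norms of
  $L^{r}(\mathbb{B})$, if $F$ takes values in a space $\mathbb{B}=L^{1}(\nu)$.
\end{lemma}

\begin{proof}
  Let $B\subset A$ and let $\xi$ contain each element of $B$ independently with
  probability $t$. Then $Q(t):=\E[F^{\xi}\mid X,X']$ is a polynomial of degree at
  most $d$, whose norm in $L^{r}(\mathbb{B})$ is at most that of $F$ on $[0,1]$.
  Furthermore, $Q'(0)=-\sum_{a\in B}\Delta_{a}F$. Thus, by \eqref{eq:markov},
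  $\|\sum_{a}\varepsilon_{a}\Delta_{a}F\|_{r}\le4d^{2}\|F\|_{r}$ for all signs
  $\varepsilon_{a}$. For uniform signs, the inequalities of Minkowski and of
  Khintchine give
  \begin{equation*}
    \Bigl(\sum_{a}\|\Delta_{a}F\|_{\mathbb{B}}^{2}\Bigr)^{1/2}\le
    \sqrt3\ \E_{\varepsilon}\Bigl\|\sum_{a}\varepsilon_{a}\Delta_{a}F\Bigr\|_{\mathbb{B}}.
  \end{equation*}
  Hence the left-hand side has $L^{r}$ norm at most $7d^{2}\|F\|_{r}$. Since
  $D_{a}F=\E[\Delta_{a}F\mid X]$, this proves \eqref{eq:square} for $j=1$, and the
  general case follows by iteration. In the real case,
  $S(F)^{2}\le\sum_{a}\E[(\Delta_{a}F)^{2}\mid X]$, which gives the first claim.
\end{proof}

\subsection{Derivatives in random directions}

A direction is a family $u=(u_{a},\,a\in A)$ of measurable functions
$u_{a}(X,y)$, where $y$ runs over the state space of $X_{a}$. It may depend on
all the coordinates of $X$. We write $\int u_{a}$ for
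$\int u_{a}(X,y)\,\mu_{a}(dy)$, and we set
\begin{align*}
  \partial_{u}F     & :=-\sum_{a}\E\bigl[u_{a}(X,X'_{a})\,\Delta_{a}F\mid X\bigr],                                  \\
  \partial^{2}_{u,v}F & :=\sum_{a\neq b}\E\bigl[u_{a}(X,X'_{a})\,v_{b}(X,X'_{b})\,\Delta_{\{a,b\}}F\mid X\bigr].
\end{align*}
Fix $p\ge2$. For $\gamma\in[1/(p-1),1]$, the size of a direction is the random
variable
\begin{equation*}
  |u|_{\gamma}:=\max\Bigl\{\max_{a}\int|u_{a}|,\
  \Bigl(\frac{1}{\gamma p}\sum_{a}\int|u_{a}|^{1+\gamma}\Bigr)^{1/(1+\gamma)}\Bigr\}.
\end{equation*}
The set of directions of size $1$ grows with $p$. This is the source of the
factor $1/p$ in \eqref{eq:intro}.

\begin{theorem}
  \label{thm:bernstein}
  Let $F\in L^{p}$ have degree at most $d$. For all directions $u$ and $v$ of
  finite size,
  \begin{equation*}
    \E|\partial_{u}F|\le Cd^{4}\,\|F\|_{p}\,\bigl\||u|_{\gamma}\bigr\|_{p'}
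    \quad\text{and}\quad
    \E|\partial^{2}_{u,v}F|\le Cd^{8}\,\|F\|_{p}\,\bigl\||u|_{\gamma}|v|_{\gamma}\bigr\|_{p'}.
  \end{equation*}
\end{theorem}

\begin{proof}
  Given $X$, the derivatives are linear in each direction. Thus, by H\"older's
  inequality, it is enough to bound their $L^{p}$ norms when $u$ and $v$ are
  nonnegative and of size at most $1$.

  Let $\theta\in[\theta_{0},1/2]$, $s,t\in[0,\theta_{0}/4]$ and $w:=su+tv$. Let
  $\xi$ contain each element of $A$ with probability $\theta$, independently. Set
  \begin{equation*}
    W_{a}:=1+\frac{w_{a}(X,X'_{a})}{\theta}\ \text{ if }a\in\xi,\qquad
    W_{a}:=1-\frac{\int w_{a}}{1-\theta}\ \text{ if }a\notin\xi.
  \end{equation*}
  Given $X$, the $W_{a}$'s are independent, nonnegative and of mean $1$. The
  quantity $\Phi(\theta,s,t):=\E[F^{\xi}\prod_{a}W_{a}\mid X]$ is the integral of
  $F$ against the product of the measures
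  $\delta_{X_{a}}+\int(\theta+w_{a}(X,y))(\delta_{y}-\delta_{X_{a}})\,\mu_{a}(dy)$.
  Hence
  \begin{equation*}
    \Phi(\theta,s,t)=\sum_{|T|\le d}(-1)^{|T|}\,
    \E\Bigl[\Delta_{T}F\prod_{a\in T}\bigl(\theta+w_{a}(X,X'_{a})\bigr)\Bigm|X\Bigr].
  \end{equation*}
  This is a polynomial of degree at most $d$ in $(\theta,s,t)$. The coefficients
  of $s$ and of $st$ are $\partial_{u}F$ and $\partial^{2}_{u,v}F$.

  Let $\epsilon:=p'-1\le\gamma$. For $z\ge-1$,
  \begin{equation*}
    (1+z)^{1+\epsilon}\le1+(1+\epsilon)z+\frac{\epsilon}{\gamma}\,|z|^{1+\gamma}.
  \end{equation*}
  For $z\le0$, this follows from $(1+z)^{\epsilon}\le1+\epsilon z$. For $z\ge0$,
  compare the derivatives, using
  $((1+z)^{\epsilon}-1)/\epsilon\le((1+z)^{\gamma}-1)/\gamma\le z^{\gamma}/\gamma$.
  Furthermore,
  \begin{equation*}
    \sum_{a}\E\bigl[|W_{a}-1|^{1+\gamma}\mid X\bigr]\le
    \frac{2}{\theta_{0}}\sum_{a}\int w_{a}^{1+\gamma}\le
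    \frac{2}{\theta_{0}}(s+t)^{1+\gamma}\gamma p\le\gamma p.
  \end{equation*}
  Thus $\E[\prod_{a}W_{a}^{p'}\mid X]\le e^{\epsilon p}=e^{p'}$. Since $F^{\xi}$
  has the distribution of $F$, the conditional H\"older inequality gives
  $\|\Phi(\theta,s,t)\|_{p}\le e\|F\|_{p}$. We conclude by \eqref{eq:markov} in
  the space $L^{p}$, with the first inequality in $s$ and in $t$, and the second
  one in $\theta$.
\end{proof}

A gradient $DH$ is a direction: its $a$-th entry is $D_{a}H$, with $X_{a}$
replaced by $y$. It satisfies
\begin{equation}
  \label{eq:size}
  |DH|_{1}\le N(H):=\frac{S(H)}{\sqrt p}+R(H).
\end{equation}
The next lemma expresses the covariances of
\begin{equation*}
  \Theta(F,G):=\sum_{a}\cE_{a}[D_{a}F\,D_{a}G]
\end{equation*}
by means of derivatives along gradients.

\begin{lemma}
  \label{lem:cov}
  For $F,G\in L^{4}$ and $H\in L^{2}$,
  \begin{equation*}
    \bigl|\cov(H,\Theta(F,G))\bigr|\le
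    \E\bigl|\partial^{2}_{DG,D\hat H}F\bigr|+\E\bigl|\partial^{2}_{DF,D\hat H}G\bigr|
    +\sum_{b}\E\bigl[|D_{b}\hat H|\,S(D_{b}F)\,S(D_{b}G)\bigr].
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $V_{b}:=D_{b}\hat H$, so that $\cE_{b}V_{b}=0$. By Lemma~\ref{lem:hat}, the
  covariance equals $\sum_{a\neq b}\E[\cE_{a}V_{b}\cdot D_{a}F\,D_{a}G]$. Write
  $D_{a}F=\cE_{b}D_{a}F+D_{a}D_{b}F$, and likewise for $G$. The product
  $\cE_{b}D_{a}F\cdot\cE_{b}D_{a}G$ does not depend on $X_{b}$, hence it does not
  contribute. The product $D_{a}D_{b}F\cdot D_{a}D_{b}G$ gives at most the last
  sum, by the Cauchy--Schwarz inequality. Next, since both directions are centred,
  the term of index $(a,b)$ of $\partial^{2}_{DG,D\hat H}F$ is
  \begin{equation*}
    \iint D_{a}G\big|_{X_{a}=y}\ V_{b}\big|_{X_{b}=z}\
    D_{a}D_{b}F\big|_{X_{a}=y,\,X_{b}=z}\ \mu_{a}(dy)\,\mu_{b}(dz).
  \end{equation*}
  Only the first factor depends on $X_{b}$ and only the second one on $X_{a}$.
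  Thus its expectation is $\E[\cE_{b}D_{a}G\cdot\cE_{a}V_{b}\cdot D_{a}D_{b}F]$,
  which is one of the two cross terms. The other one is symmetric.
\end{proof}

\section{Normal approximation}
\label{sec:normal}

\subsection{A bound by a single moment}

We recall Stein's bound \cite[Lemma~2.4]{CGS}. The distance
$d_{W}(F,\Normal(0,1))$ is at most the supremum of
$|\E[\varphi'(F)-F\varphi(F)]|$ over the functions $\varphi$ such that $\varphi'$
is bounded by $1$ and $2$-Lipschitz.

\begin{theorem}
  \label{thm:main}
  In the independent case, let $p\ge2$ and let $F\in L^{p}$ be centred, of degree
  at most $d$ and of variance $\sigma^{2}>0$. Then
  \begin{equation}
    \label{eq:main}
    d_{W}\bigl(F,\Normal(0,\sigma^{2})\bigr)\le
    Cd^{C}\,\|F\|_{p}\Bigl(\frac{\ell}{p}+\frac{\bar\rho(F)^{2}}{\sigma^{2}}\Bigr),
    \qquad\text{where }\ \ell:=2+\log^{+}\frac{\|F\|_{p}^{2}}{p\sigma^{2}}.
  \end{equation}
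  The same bound holds with $\log p$ in place of $\ell$.
\end{theorem}

\begin{proof}
  By homogeneity, we take $\sigma=1$. Set $m:=\|F\|_{p}\ge1$. The distance is at
  most $2$, so we may assume that $p\ge5$ and $m\le p$. Then
  $\ell\le2+\log p\le p-1$, and the last assertion follows from \eqref{eq:main}.

  One has $p^{-1/2}\le\|N(F)\|_{2}\le\sqrt{d/p}+\bar\rho(F)$, and
  $\|N(F)\|_{p}\le14d^{2}p$ by Lemma~\ref{lem:square}. By H\"older's inequality,
  $\|N(F)\|_{2p'}\le\|N(F)\|_{2}\,(14d^{2}p^{3/2})^{1/(p-2)}$. Hence
  \begin{equation}
    \label{eq:omega}
    m\,\|N(F)\|_{2p'}^{2}\lesssim\omega:=m\bigl(p^{-1}+\bar\rho(F)^{2}\bigr).
  \end{equation}

  We first bound $L:=L_{3}(F)$. Let $\gamma:=1/\ell$ and let $u_{a}$ be
  $D_{a}(D_{a}F\,|D_{a}F|)$, with $X_{a}$ replaced by $y$. Then
  $\partial_{u}F=\sum_{a}\cE_{a}|D_{a}F|^{3}$. Moreover,
  \begin{equation*}
    \int|u_{a}|\le2R(F)^{2}\quad\text{and}\quad
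    \int|u_{a}|^{1+\gamma}\le2^{1+\gamma}\,\cE_{a}|D_{a}F|^{2+2\gamma}.
  \end{equation*}
  Since $\gamma\le1/2$, H\"older's inequality gives
  $L_{2+2\gamma}(F)\le L_{2}(F)^{1-2\gamma}L^{2\gamma}\le dL^{2\gamma}$. As
  $p'\le1+\gamma$, Theorem~\ref{thm:bernstein} and \eqref{eq:omega} yield
  \begin{equation*}
    L\lesssim\omega+m\bigl(\ell L^{2\gamma}/p\bigr)^{1/(1+\gamma)}.
  \end{equation*}
  If the second term is the larger one, then $x:=Lp/(m\ell)$ satisfies
  $x^{1-\gamma}\lesssim(\ell m^{2}/p)^{1/\ell}\le e^{2}$. Thus, in both cases,
  \begin{equation}
    \label{eq:lyapunov}
    L\lesssim\omega+m\ell/p.
  \end{equation}

  We now apply Stein's bound. Let $G:=\hat F$ and $\Theta:=\Theta(F,G)$, so that
  $\E[\Theta]=1$. By Lemma~\ref{lem:hat},
  \begin{equation*}
    \E[F\varphi(F)]=\sum_{a}\E\bigl[\bigl(\varphi(F)-\varphi(\cE_{a}F)\bigr)D_{a}G\bigr].
  \end{equation*}
  By Taylor's formula, the term of index $a$ differs from
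  $\E[\varphi'(\cE_{a}F)\,\cE_{a}(D_{a}F\,D_{a}G)]$ by at most
  $\E[(D_{a}F)^{2}|D_{a}G|]$. Replacing $\varphi'(\cE_{a}F)$ with $\varphi'(F)$
  costs at most $2\E[|D_{a}F|\,\cE_{a}|D_{a}F\,D_{a}G|]$. Since
  $\|D_{a}G\|_{3}\le\|D_{a}F\|_{3}$, we get, with $H:=\varphi'(F)$,
  \begin{equation*}
    \bigl|\E[\varphi'(F)-F\varphi(F)]\bigr|\le3L+|\cov(H,\Theta)|.
  \end{equation*}
  As $\varphi'$ is $2$-Lipschitz, $N(H)\le2N(F)$ and
  $\|D_{b}H\|_{3}\le4\|D_{b}F\|_{3}$. We use Lemma~\ref{lem:cov}. By
  Theorem~\ref{thm:bernstein} with $\gamma=1$, \eqref{eq:size} and
  Lemma~\ref{lem:hat}, its first two terms are
  $\lesssim m\|N(F)\|_{2p'}^{2}\lesssim\omega$. By Lemmas~\ref{lem:hat} and
  \ref{lem:square}, the last one is at most
  \begin{equation*}
    \sum_{b}\|D_{b}\hat H\|_{3}\,\|S(D_{b}F)\|_{3}\,\|S(D_{b}G)\|_{3}\lesssim L.
  \end{equation*}
  The result follows from \eqref{eq:lyapunov}.
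\end{proof}

The first term of \eqref{eq:main} has the right order, including the factor
$\ell$.

\begin{example}
  \label{ex:binomial}
  Let $B$ be binomial with parameters $n$ and $\lambda/n$, where
  $1\le\lambda\le n/2$, and let $F=B-\lambda$. Then
  $\lambda/2\le\sigma^{2}\le\lambda$ and $\bar\rho(F)^{2}=\sigma^{2}/n$. Since $F$
  lives on a translate of the integers, the left-hand side of \eqref{eq:main} is
  bounded away from $0$. Let $t=\log(1+p/\lambda)$. Then $\E[e^{tB}]\le e^{p}$,
  which gives $\|F\|_{p}\le2p/t$. Hence the right-hand side is bounded, uniformly
  for $\max(2,\lambda)\le p\le n$.
\end{example}

A first consequence is that McDiarmid's inequality implies a central limit
theorem whenever it has the order of the variance and the differences are small.

\begin{corollary}
  In the independent case, let $F$ be centred, of degree at most $d$ and of
  variance $1$. Assume that $|\Delta_{a}F|\le c_{a}$ for some constants $c_{a}$,
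  and set $c^{2}:=\sum_{a}c_{a}^{2}$. Then
  \begin{equation*}
    d_{W}\bigl(F,\Normal(0,1)\bigr)\le Cd^{C}\,c\,(1+\log c)\max_{a}c_{a}.
  \end{equation*}
\end{corollary}

\begin{proof}
  One has $c\ge1$, $\bar\rho(F)\le\max_{a}c_{a}$ and, by McDiarmid's inequality,
  $\|F\|_{p}\le Cc\sqrt p$. Take $p=(\max_{a}c_{a})^{-2}$. If $p<2$, the bound is
  trivial.
\end{proof}

We come back to conditionally independent random variables. For $F\in L^{2}$, let
$\delta(F)$ be the Wasserstein distance between the conditional distribution of
$F$ given $Z$ and $\Normal(\E[F\mid Z],\var(F\mid Z))$. Its mean is bounded by
unconditional quantities.

\begin{corollary}
  \label{cor:conditional}
  Let $p\ge2$ and let $F\in L^{p}$ have degree at most $d$. Then
  \begin{equation*}
    \E[\delta(F)]\le Cd^{C}\Bigl(\frac{\log p}{p}\,\|F\|_{p}
    +\|F\|_{p}^{1/3}\,\bar\rho(F)^{2/3}\Bigr).
  \end{equation*}
\end{corollary}

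\begin{proof}
  Let $\sigma$, $m$ and $\bar\rho$ be the values of the standard deviation, of
  $\|F\|_{p}$ and of $\bar\rho(F)$ under the conditional probability. Then
  $\delta(F)\le2\sigma$. If $\sigma>0$, we also use Theorem~\ref{thm:main},
  together with $\min(\sigma,m\bar\rho^{2}/\sigma^{2})\le(m\bar\rho^{2})^{1/3}$.
  It remains to integrate, with H\"older's inequality.
\end{proof}

\subsection{Jumps and carr\'e du champ}

The quantity $\bar\rho(F)$ may be much larger than the usual maximal influence
$\max_{a}\|D_{a}F\|_{2}$, because a coordinate may become influential on a rare
event. The next lemma shows that this also makes the high moments large.

\begin{lemma}
  \label{lem:jumps}
  In the independent case, let $p\ge e^{4}$ and let $F\in L^{p}$ have degree at
  most $d$. Set $s:=\log p$ and $\rho:=\max_{a}\|D_{a}F\|_{2}$. Then
  \begin{equation*}
    L_{4}(F)\le K\,\|F\|_{4}^{10/3}\,\eta^{2/3},\qquad\text{where }\
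    \eta:=\frac{s}{p}\,\|F\|_{p}+\rho^{1/s}\,\|F\|_{p}^{1-1/s}.
  \end{equation*}
\end{lemma}

\begin{proof}
  Set $q_{T}:=\E[(D_{T}F)^{2}\mid X_{T}]$ and
  $\psi_{T}:=\E[|D_{T}F|\mid X_{T}]$. We first show that
  \begin{equation}
    \label{eq:rosenthal}
    L_{4}(F)\le K\sum_{T\neq\emptyset}\E[q_{T}^{2}].
  \end{equation}
  This is an inequality of Rosenthal type, as in \cite{GLZ,KLLM}, and we recall
  the argument. In a Hilbert space, for $h$ deterministic and $g$ centred,
  \begin{align*}
    \E\|h+g/3\|^{4} & \le\|h\|^{4}+\tfrac23\|h\|^{2}\E\|g\|^{2}
    +\tfrac4{27}\|h\|\,\E\|g\|^{3}+\tfrac1{81}\E\|g\|^{4}                \\
                    & \le\bigl(\|h\|^{2}+\E\|g\|^{2}\bigr)^{2}+\E\|g\|^{4}.
  \end{align*}
  With $P:=\prod_{a}(\cE_{a}+D_{a}/3)$, it follows by induction on $|A|$ that
  \begin{equation*}
    \E[(Pf)^{4}]\le\sum_{T}\E\bigl[\E[(D_{T}f)^{2}\mid X_{T}]^{2}\bigr].
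  \end{equation*}
  To add a variable $X_{b}$, one applies the previous inequality, for fixed
  $X_{T}$, to $D_{T}f$ seen as a function of $X_{b}$ with values in the $L^{2}$
  space of the remaining variables. The Hoeffding components of $D_{T}f$ are
  orthogonal given $X_{T}$. Thus, if $f$ has degree at most $d$, replacing $f$
  with $P^{-1}f$ multiplies the right-hand side by at most $81^{d}$. Taking
  $f=D_{a}F$ for fixed $X_{a}$, and summing over $a$, we get
  \eqref{eq:rosenthal}.

  Fix $1\le j\le d$ and set $\Psi_{r}:=\sum_{|T|=j}\E[\psi_{T}^{r}]$. We claim
  that
  \begin{equation}
    \label{eq:psi}
    \Psi_{s}^{1/s}\le K\eta.
  \end{equation}
  Let $k:=\lfloor p/s\rfloor$, so that $k^{1/s}\le e$. By \eqref{eq:square} and
  the Cauchy--Schwarz inequality,
  \begin{equation*}
    \iota:=\max_{a}\sum_{|T|=j,\ T\ni a}\E[\psi_{T}^{s}]\le
    K^{s}\max_{a}\|D_{a}F\|_{s}^{s}\le K^{s}\rho\,\|F\|_{p}^{s-1}.
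  \end{equation*}
  Hence \eqref{eq:psi} holds if $\Psi_{s}\le4jk^{2j+1}\iota$. Otherwise, put the
  elements of $A$ independently and uniformly into blocks $B_{1},\dots,B_{k}$. The
  sum $Y_{b}:=\sum_{|T|=j,\,T\subset B_{b}}\E[\psi_{T}^{s}]$ has mean
  $k^{-j}\Psi_{s}$ and variance at most $j\iota\Psi_{s}$. By the
  Bienaym\'e--Chebyshev inequality, there is a partition such that
  $Y_{b}\ge k^{-j}\Psi_{s}/2$ for all $b$. We fix it and set
  $g_{b}:=F-\cE_{B_{b}}F$. For $T\subset B_{b}$ nonempty, $D_{T}F=D_{T}g_{b}$. We
  apply \eqref{eq:square} to $g_{b}$, as a function of $X_{B_{b}}$ with values in
  the $L^{1}$ space of the other variables. With the inequalities of Jensen and of
  Minkowski, this gives
  \begin{equation*}
    \Psi_{s}^{1/s}\le KY_{b}^{1/s}\le K\bigl\|\E[|g_{b}|\mid X_{B_{b}}]\bigr\|_{s}
    \le K\,\E\bigl[(\cE_{B_{b}}|g_{b}|^{s})^{1/s}\bigr].
  \end{equation*}
  Now $F$ has degree at most $d$ in the $k$ independent variables $X_{B_{b}}$. For
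  these variables, let $u_{b}$ be the function of norm at most $1$ in $L^{s/(s-1)}$
  which norms $g_{b}$ in $L^{s}$, minus its mean. Then
  $\partial_{u}F=\sum_{b}(\cE_{B_{b}}|g_{b}|^{s})^{1/s}$. With $\gamma=1/(s-1)$,
  one has $k\le\gamma p$, so that $|u|_{\gamma}\le2$. Thus
  Theorem~\ref{thm:bernstein} gives $k\Psi_{s}^{1/s}\le K\|F\|_{p}$, which proves
  \eqref{eq:psi}.

  By \eqref{eq:square}, $\Psi_{2}\le K\|F\|_{4}^{2}$ and
  $\Psi_{4}\le K\|F\|_{4}^{4}$. Moreover,
  $\Psi_{4}\le\Psi_{2}^{1-\vartheta}\Psi_{s}^{\vartheta}$ with
  $\vartheta=2/(s-2)$, and $s\vartheta=2+2\vartheta$. Whether or not
  $\eta\le\|F\|_{4}$, it follows that $\Psi_{4}\le K\|F\|_{4}^{2}\eta^{2}$.
  Finally, $q_{T}^{3}\le\psi_{T}^{2}\,\E[(D_{T}F)^{4}\mid X_{T}]$, so that
  \begin{equation*}
    \sum_{|T|=j}\E[q_{T}^{2}]\le\Psi_{4}^{1/3}\Bigl(\sum_{|T|=j}\|D_{T}F\|_{4}^{4}\Bigr)^{2/3}
    \le K\,\|F\|_{4}^{10/3}\,\eta^{2/3}.
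  \end{equation*}
  We conclude by \eqref{eq:rosenthal}.
\end{proof}

\begin{lemma}
  \label{lem:gamma}
  In the independent case, let $p\ge4$, let $F\in L^{p}$ have degree at most $d$,
  and let $G$ be $F$ or $\hat F$. Then
  \begin{equation*}
    \var\bigl[\Gamma(F,G)\bigr]^{1/2}\lesssim
    \|F\|_{p}\Bigl(\frac{\|F\|_{4}}{p}+\sqrt p\,L_{4}(F)^{1/4}\Bigr).
  \end{equation*}
\end{lemma}

\begin{proof}
  We may assume that $F$ is centred. Set $\Theta:=\Theta(F,G)$,
  $\tau^{2}:=\var[\Theta]$ and $\lambda:=L_{4}(F)^{1/4}\lesssim\|F\|_{4}$. Then
  $\Gamma(F,G)=\Theta+\frac12\sum_{a}D_{a}U_{a}$, where $U_{a}:=D_{a}F\,D_{a}G$
  has degree at most $2d$. Each Hoeffding component of this sum has at most $2d$
  terms. Hence
  $\|\sum_{a}D_{a}U_{a}\|_{2}^{2}\le2d\sum_{a}\|U_{a}\|_{2}^{2}\le2d\lambda^{4}$,
  and it remains to bound $\tau$.

  We use Lemma~\ref{lem:cov} with $H=\Theta$. By Lemma~\ref{lem:hat},
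  $V:=S(\hat\Theta)$ satisfies $\|V\|_{2}\le\tau$. The last term of
  Lemma~\ref{lem:cov} is then $\lesssim\tau\lambda^{2}$, by H\"older's inequality
  and Lemma~\ref{lem:square}. Write the direction $D\hat\Theta$ as $v+v'$, where
  $v'$ keeps the entries $b$ such that
  $\cE_{b}[(D_{b}\hat\Theta)^{2}]>V^{2}/p$. On the one hand,
  $|v|_{1}\le V/\sqrt p$ and $p'\le4/3$, so that Theorem~\ref{thm:bernstein} gives
  \begin{equation*}
    \E\bigl|\partial^{2}_{DG,v}F\bigr|\lesssim\frac{\tau}{\sqrt p}\,\|F\|_{p}\,\|N(G)\|_{4}
    \lesssim\tau\,\|F\|_{p}\Bigl(\frac{\|F\|_{4}}{p}+\lambda\Bigr).
  \end{equation*}
  On the other hand, $v'$ has at most $p$ nonzero entries. By the Cauchy--Schwarz
  inequality,
  \begin{equation*}
    \bigl|\partial^{2}_{DG,v'}F\bigr|\le\sqrt p\ V\,S(G)\,
    \max_{b}\bigl(\cE_{b}[S(D_{b}F)^{2}]\bigr)^{1/2}.
  \end{equation*}
  The fourth moment of the maximum is at most
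  $\sum_{b}\|S(D_{b}F)\|_{4}^{4}\lesssim\lambda^{4}$. Thus
  $\E|\partial^{2}_{DG,v'}F|\lesssim\sqrt p\,\tau\|F\|_{4}\lambda$. By
  Lemma~\ref{lem:hat}, the same bounds hold when $F$ and $G$ are exchanged.
  Dividing by $\tau$ concludes the proof.
\end{proof}

\subsection{Necessary and sufficient conditions}

In this section, $d$ is fixed and $F_{n}$ is a functional of degree at most $d$
of a pair $(Z,X)$. The pair and the index set may change with $n$.

\begin{definition}
  The sequence $(F_{n})$ is a null array if
  $\max_{a}\E[1\wedge(\Delta_{a}F_{n})^{2}\mid Z]$ tends to $0$ in probability. A
  random variable $Y$ has light tails if
  $\liminf_{p\to\infty}\|Y\|_{p}\,p^{-1}\log p=0$.
\end{definition}

Sub-Gaussian random variables have light tails. Poisson random variables just
fail to have them.

\begin{proposition}
  \label{prop:core}
  Let $(F_{n})$ be a null array which converges in distribution to a random
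  variable $Y$ with light tails. There exist functionals $G_{n}$ of degree at most
  $d$ with the following properties.
  \begin{enumerate}
    \item $F_{n}-G_{n}\to0$ in probability and $\|G_{n}\|_{r}\to\|Y\|_{r}$ for every
          $r\ge1$.
    \item $L_{4}(G_{n})\to0$ and $\E[\delta(G_{n})]\to0$.
    \item If $\Gamma_{n}$ is $\Gamma(G_{n},G_{n})$ or $\Gamma(G_{n},\hat G_{n})$,
          then $\Gamma_{n}-\E[\Gamma_{n}\mid Z]\to0$ in $L^{1}$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\Pi:=\sum_{j\le d}\pi_{j}$. By a theorem of Bourgain
  \cite{bourgain,kwapien}, for $1<r<\infty$, $\Pi$ is bounded on the $L^{r}$ space
  of any product probability, with a norm bounded in terms of $r$ and $d$. By
  conditioning, this holds in our setting.

  Let $F$ have degree at most $d$ and let $f:=(-t)\vee(F\wedge t)$. Then
  \begin{equation}
    \label{eq:test}
    \|f-\Pi f\|_{2}^{2}\le Kt^{2}\,\P(|F|>t).
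  \end{equation}
  This is the usual test for low degree. Split $A$ uniformly at random into
  $B_{0},\dots,B_{d}$ and set $Q:=\prod_{i}(\id-\cE_{B_{i}})$. The operator $Q$
  keeps the Hoeffding components which meet all the blocks. A set of more than $d$
  elements does so with probability at least $1/K$. Hence the left-hand side of
  \eqref{eq:test} is at most $K$ times the mean of $\|Qf\|_{2}^{2}$. Furthermore,
  $Qf$ is a conditional expectation of
  $\sum_{J\subset\{0,\dots,d\}}(-1)^{|J|}f^{B_{J}}$, where
  $B_{J}=\bigcup_{i\in J}B_{i}$. The same sum vanishes for $F$. Thus this sum is
  bounded by $2^{d+1}t$ and is nonzero with probability at most
  $2^{d+1}\P(|F|>t)$, which proves \eqref{eq:test}.

  All the moments of $Y$ are finite. If $t_{n}\to\infty$ slowly enough, then
  $f_{n}:=(-t_{n})\vee(F_{n}\wedge t_{n})$ satisfies
  \begin{equation*}
    \|f_{n}\|_{r}\to\|Y\|_{r}\ \text{ for all }r,\qquad
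    t_{n}^{2}\,\P(|F_{n}|>t_{n})\to0,\qquad
    \E\bigl[\max_{a}\E[(\Delta_{a}f_{n})^{2}\mid Z]\bigr]\to0.
  \end{equation*}
  Set $G_{n}:=\Pi f_{n}$. The difference $G_{n}-f_{n}$ is bounded in every $L^{r}$
  and tends to $0$ in $L^{2}$ by \eqref{eq:test}. This gives item 1. Since $\Pi$
  commutes with $D_{a}$, the random variable
  $\rho_{n}:=\max_{a}\E[(D_{a}G_{n})^{2}\mid Z]^{1/2}$ tends to $0$ in $L^{2}$. It
  is bounded in every $L^{r}$, hence it tends to $0$ in $L^{4}$.

  We apply Lemma~\ref{lem:jumps} given $Z$ and integrate. By H\"older's inequality,
  for $p\ge e^{4}$,
  \begin{equation*}
    \limsup_{n}L_{4}(G_{n})\le K\,\|Y\|_{4}^{10/3}\Bigl(\frac{\log p}{p}\,\|Y\|_{p}\Bigr)^{2/3}.
  \end{equation*}
  Thus $L_{4}(G_{n})\to0$, and so $\bar\rho(G_{n})\to0$. In the same way,
  Corollary~\ref{cor:conditional} and Lemma~\ref{lem:gamma} give
  \begin{equation*}
    \limsup_{n}\E[\delta(G_{n})]\le K\,\frac{\log p}{p}\,\|Y\|_{p},\qquad
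    \limsup_{n}\E\bigl|\Gamma_{n}-\E[\Gamma_{n}\mid Z]\bigr|\le\frac{K}{p}\,\|Y\|_{p}\|Y\|_{4}.
  \end{equation*}
  Since $Y$ has light tails, both limits vanish.
\end{proof}

Items 1 and 2 show that, for a null array, a limit with light tails under the
unconditional probability forces asymptotic normality given $Z$, whatever the
latent variable. In the independent case, we obtain a characterisation.

\begin{theorem}
  \label{thm:levy}
  In the independent case, let $(F_{n})$ be a null array of degree at most $d$
  which converges in distribution to $Y$. Set
  $Q_{n}:=\sum_{a}(\Delta_{a}F_{n})^{2}$. The following assertions are equivalent.
  \begin{enumerate}[label=(\alph*)]
    \item $Y$ is Gaussian, possibly constant.
    \item $Y$ has light tails.
    \item There is a bounded sequence of constants $(c_{n})$ such that $Q_{n}-c_{n}$
          and $\max_{a}|\Delta_{a}F_{n}|$ tend to $0$ in probability.
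    \item There is a constant $c>0$ such that $\P(Q_{n}>c)\to0$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $\xi$ be a uniform random subset of $A$, independent of $(X,X')$. For $F$ of
  degree at most $d$, set $q(\xi):=F^{\xi}$ and
  $Q(\xi):=\sum_{a}(q(\xi)-q(\xi\triangle\{a\}))^{2}$. Exchanging $X_{a}$ and
  $X'_{a}$ preserves the distribution of $(X,X')$. Hence
  \begin{equation*}
    \bigl(q(\xi),\,q(A\setminus\xi),\,Q(\xi)\bigr)\overset{d}{=}
    \Bigl(F,\,F^{A},\,\sum_{a}(\Delta_{a}F)^{2}\Bigr).
  \end{equation*}
  Given $(X,X')$, $q$ and $Q$ are polynomials of degree at most $2d$ on the
  discrete cube, and $\E_{\xi}[Q]\le4d\,\E_{\xi}[q^{2}]$. By hypercontractivity,
  all the $L^{r}$ norms of such a polynomial $h$, $1\le r<\infty$, are comparable
  \cite[Chapter~9]{odonnell}. Thus the Paley--Zygmund inequality gives a constant
  $\kappa=\kappa(r,d)>0$ such that
  \begin{equation}
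    \label{eq:pz}
    \P_{\xi}\bigl(|h|\ge\kappa\|h\|_{L^{r}(\xi)}\bigr)\ge\kappa.
  \end{equation}

  Clearly, (a) implies (b) and (c) implies (d). Assume (b) and let $G_{n}$ be given
  by Proposition~\ref{prop:core}. Then $Y$ is a limit of Gaussian distributions,
  which is (a). Moreover,
  $\sum_{a}\E[(\Delta_{a}G_{n})^{4}]\le16L_{4}(G_{n})\to0$, and the jumps are
  independent given $X$. Hence the largest jump of $G_{n}$ and
  $\sum_{a}(\Delta_{a}G_{n})^{2}-2\Gamma(G_{n},G_{n})$ tend to $0$ in $L^{2}$. By
  item 3 of the proposition, $G_{n}$ satisfies (c). For $F=F_{n}-G_{n}$,
  \eqref{eq:pz} shows that $\E_{\xi}[q^{2}]\to0$ in probability, hence so does $Q$.
  Thus $F_{n}$ satisfies (c).

  Assume (d), take $F=F_{n}$ and fix $p\ge2$. By \eqref{eq:pz}, the event
  $\Omega_{n}:=\{\|Q\|_{L^{p}(\xi)}\le c/\kappa\}$ has a probability tending to
  $1$. By the Cauchy--Schwarz inequality,
  $\E[Q^{p/2};\Omega_{n}]\le c^{p/2}+o(1)$. By \cite[Theorem~2]{BBLM}, every
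  function $q$ on the cube satisfies
  \begin{equation*}
    \|q-\E_{\xi}q\|_{L^{p}(\xi)}\le C\sqrt p\,\|Q^{1/2}\|_{L^{p}(\xi)}.
  \end{equation*}
  Hence $\limsup_{n}\E[|q(\xi)-q(A\setminus\xi)|^{p};\Omega_{n}]\le(C\sqrt{cp})^{p}$.
  By Fatou's lemma, $\|Y-Y'\|_{p}\le C\sqrt{cp}$, where $Y'$ is an independent copy
  of $Y$. This implies (b).
\end{proof}

We now prove the converse of the Malliavin--Stein criterion.

\begin{theorem}[Lindeberg--Feller theorem]
  \label{thm:feller}
  Let $F_{n}$ be functionals of degree at most $d$ of conditionally independent
  random variables, with $\E[F_{n}\mid Z]=0$ and $\E[F_{n}^{2}]=1$. The following
  assertions are equivalent.
  \begin{enumerate}[label=(\alph*)]
    \item $(F_{n})$ is a null array and converges in distribution to $\Normal(0,1)$.
    \item For every $\varepsilon>0$,
          \begin{equation}
            \label{eq:lindeberg}
            \sum_{a}\E\bigl[(\Delta_{a}F_{n})^{2};\,|\Delta_{a}F_{n}|>\varepsilon\bigr]\to0
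            \quad\text{and}\quad
            \E\bigl|\Gamma(F_{n},-\mathsf{L}^{-1}F_{n})-1\bigr|\to0.
          \end{equation}
  \end{enumerate}
  In this case, $\E[F_{n}^{2}\mid Z]\to1$ in $L^{1}$.
\end{theorem}

\begin{proof}
  Assume (a) and let $G_{n}$ be given by Proposition~\ref{prop:core}. Since
  $\E[F_{n}^{2}]=\E[\Normal^{2}]$, the $F_{n}^{2}$ are uniformly integrable. Hence
  $\|F_{n}-G_{n}\|_{2}\to0$. For $H$ and $H'$ of degree at most $d$,
  \begin{equation*}
    \sum_{a}\E[(\Delta_{a}H)^{2}]\le2d\,\|H\|_{2}^{2}\quad\text{and}\quad
    \E|\Gamma(H,\hat H')|\le\sqrt d\,\|H\|_{2}\|H'\|_{2}.
  \end{equation*}
  Thus it is enough to prove \eqref{eq:lindeberg} for $G_{n}$, with $\hat G_{n}$ in
  place of $-\mathsf{L}^{-1}F_{n}$. The first condition follows from
  $L_{4}(G_{n})\to0$. Set
  $s_{n}^{2}:=\var(G_{n}\mid Z)=\E[\Gamma(G_{n},\hat G_{n})\mid Z]$. Since
  $\E[G_{n}\mid Z]\to0$ in $L^{2}$ and $\E[\delta(G_{n})]\to0$, the product
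  $s_{n}\Normal$ converges in distribution to $\Normal$. All its moments are
  bounded, so that $\E[s_{n}^{2}]\to1$ and $\E[s_{n}^{4}]\to1$. Hence
  $s_{n}^{2}\to1$ in $L^{2}$, and item 3 of the proposition gives the second
  condition.

  Assume (b). The first condition shows that $(F_{n})$ is a null array. For
  $\varphi$ as in Stein's bound and $F=F_{n}$, one has
  $\E[F\varphi(F)]=\E[\Gamma(\varphi(F),\hat F)]$ and
  \begin{equation*}
    |\Delta_{a}\varphi(F)-\varphi'(F)\Delta_{a}F|\le
    \min\bigl((\Delta_{a}F)^{2},\,2|\Delta_{a}F|\bigr).
  \end{equation*}
  Since $\sum_{a}\E[(\Delta_{a}\hat F)^{2}]\le2$, it follows, as in
  \cite[Theorem~3.5]{DV}, that
  \begin{equation*}
    d_{W}\bigl(F,\Normal(0,1)\bigr)\le\E|\Gamma(F,\hat F)-1|
    +\Bigl(\sum_{a}\E\bigl[(\Delta_{a}F)^{4}\wedge4(\Delta_{a}F)^{2}\bigr]\Bigr)^{1/2},
  \end{equation*}
  which tends to $0$. The last assertion holds because
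  $\E[F^{2}\mid Z]=\E[\Gamma(F,\hat F)\mid Z]$.
\end{proof}

Negligibility cannot be omitted from (a). For independent signs
$\varepsilon_{i}$, the functional
$n^{-1/2}\varepsilon_{0}\sum_{i=1}^{n}\varepsilon_{i}$ is asymptotically normal
and violates Lindeberg's condition.

\subsection{Finitely many moments do not suffice}

In Theorem~\ref{thm:main}, $p$ has to tend to infinity. This is unavoidable, even
if the moments are exactly the Gaussian ones.

\begin{proposition}
  \label{prop:moments}
  For every $M\ge3$, there are symmetric U-statistics
  $F_{n}=\sum_{i<j\le n}h_{n}(X_{i},X_{j})$ of independent uniform random
  variables which converge, in distribution and with all their moments, to a
  random variable which is not Gaussian but has the same first $M$ moments as
  $\Normal(0,1)$. One may take $\|h_{n}\|_{\infty}=O(n^{-1/2})$.
\end{proposition}

\begin{proof}
  Let $\mathcal{Y}$ be the class of polynomials of degree at most $2$ in finitely
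  many independent variables, each of which is standard Gaussian or Poisson of
  mean $1$, and whose terms of degree $2$ are products of a Gaussian and a Poisson
  variable. It is stable under affine maps and under independent sums. Denote the
  cumulants by $\kappa_{k}$.

  For $k\ge3$, $\kappa_{k}$ takes both signs on $\mathcal{Y}$. Indeed, let $P$ be
  Poisson of mean $1$ and $Y=xP+(\sqrt v-P/(2\sqrt v))\Normal$. As a formal power
  series in $s$,
  \begin{equation*}
    \E[e^{sY}]=e^{vs^{2}/2}\
    \E\Bigl[\exp\Bigl(P\bigl(xs-\tfrac12s^{2}\bigr)+\frac{P^{2}s^{2}}{8v}\Bigr)\Bigr].
  \end{equation*}
  As $v\to\infty$, the coefficients of the last factor converge to those of
  $\exp(e^{xs-s^{2}/2}-1)$. Hence $\kappa_{k}(Y)$ tends to the value at $x$ of the
  $k$-th Hermite polynomial, which has simple real roots.

  We now build by induction $Y_{k}^{\pm}\in\mathcal{Y}$ with $\kappa_{j}=0$ for
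  $3\le j<k$ and $\kappa_{k}=\pm1$. Start from $\lambda Y$, where $\kappa_{k}(Y)$
  has the required sign and $\lambda$ is large. Cancel
  $\kappa_{3},\dots,\kappa_{k-1}$ in this order. To cancel $\kappa_{j}$, add
  independent copies of $Y_{j}^{+}$ or of $Y_{j}^{-}$, the last of which is
  multiplied by a factor in $[0,1]$. This takes $O(\lambda^{j})$ copies. The $k$-th
  cumulant of the result is $\lambda^{k}\kappa_{k}(Y)+O(\lambda^{k-1})$, and we
  rescale it. Once standardised, $Y_{M+1}^{+}$ has the required moments and is not
  Gaussian.

  Finally, replace each Poisson variable with a sum of $n$ Bernoulli variables of
  parameter $1/n$, and each Gaussian variable with $n^{-1/2}$ times a sum of $n$
  signs. All the summands are independent and those of index $i$ are functions of
  $X_{i}$. This gives $F_{n}$. The terms which involve at most one index are shared
  equally among the pairs, so that the kernel is $O(n^{-1/2})$.
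\end{proof}

\section{Application to motif counts}
\label{sec:appli}

\subsection{A bound for dissociated exchangeable hypergraphs}

Let $k\ge2$ and let $(U_{\beta})$ be independent uniform random variables, indexed
by the subsets $\beta$ of $\{1,2,\dots\}$ with $1\le|\beta|\le k$. We consider the
$k$-uniform random hypergraph on $[n]$ in which $\alpha$ is a hyperedge if and
only if
\begin{equation}
  \label{eq:AH}
  f_{n}\bigl((U_{\beta})_{\emptyset\neq\beta\subseteq\alpha}\bigr)=1.
\end{equation}
Here $f_{n}$ is any measurable $\{0,1\}$-valued function which is invariant under
the permutations of $\alpha$. By the Aldous--Hoover theorem \cite{austin}, this is
the general form of the restriction to $[n]$ of a dissociated exchangeable
hypergraph. In the presence of a global source $U_{\emptyset}$, one conditions on
it. The Erd\H{o}s--R\'enyi hypergraph, block models, sparse graphon models and the
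layered model of \cite{DV} are of this form. The hyperedges are conditionally
independent given $Z:=(U_{\beta})_{|\beta|<k}$.

Let $G$ be a $k$-uniform hypergraph with $v$ vertices, and let $N_{G}$ be the
number of its copies, or of its induced copies. We consider
\begin{equation*}
  \bar N_{G}:=\frac{N_{G}-\E[N_{G}]}{\var[N_{G}]^{1/2}}\quad\text{and}\quad
  \tilde N_{G}:=\frac{N_{G}-\E[N_{G}\mid Z]}{\E[\var(N_{G}\mid Z)]^{1/2}},
\end{equation*}
whenever the denominators are positive.

\begin{lemma}
  \label{lem:symmetric}
  If $F\in L^{2}$ is a symmetric functional of degree at most $d$ of $n$
  independent and identically distributed random variables, then
  $\bar\rho(F)^{2}\le4d^{2}\var[F]/n$.
\end{lemma}

\begin{proof}
  Let $g_{a}$ be $D_{a}F$, seen as a function of the coordinates other than $a$
  with values in $L^{2}(\mu_{1})$. Then $R(F)=\max_{a}\|g_{a}\|$. By symmetry,
  $g_{a}$ is obtained from $g_{n}$ by replacing $X_{a}$ with $X_{n}$. Hence
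  $\E\|g_{a}-g_{n}\|^{2}=2\|D_{a}D_{n}F\|_{2}^{2}$ for $a<n$, and
  \begin{equation*}
    \bar\rho(F)^{2}\le2\|D_{n}F\|_{2}^{2}+4\sum_{a<n}\|D_{a}D_{n}F\|_{2}^{2}
    \le4d\,\|D_{n}F\|_{2}^{2}=\frac{4d}{n}\,L_{2}(F).\qedhere
  \end{equation*}
\end{proof}

\begin{theorem}
  \label{thm:motif}
  In the model \eqref{eq:AH}, let $W$ be $\bar N_{G}$ or $\tilde N_{G}$. For
  $2\le p\le n$,
  \begin{equation*}
    d_{W}\bigl(W,\Normal(0,1)\bigr)\le Cv^{C}\,\frac{\|W\|_{p}}{p}
    \Bigl(2+\log^{+}\frac{\|W\|_{p}^{2}}{p}\Bigr).
  \end{equation*}
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:main} and Lemma~\ref{lem:symmetric}, the bound holds for
  standardised symmetric functionals of degree at most $v$ of $n$ independent and
  identically distributed variables. We approximate $W$ by such functionals.

  One has $W=\sum h(i_{1},\dots,i_{v})$, where the sum runs over the tuples of
  distinct elements of $[n]$ and $h(i_{1},\dots,i_{v})$ is a fixed bounded function
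  of the sources indexed by the subsets of the tuple. Set $h=0$ on tuples with a
  repetition. For $m\ge n$, let $X_{1},\dots,X_{n}$ be uniform on $[m]$,
  independent of each other and of $U=(U_{\beta})$, and set
  $W_{m}:=\sum h(X_{i_{1}},\dots,X_{i_{v}})$. Given $U$, this is a symmetric
  functional of degree at most $v$, bounded uniformly in $m$.

  With a probability tending to $1$ as $m\to\infty$, two independent samples
  consist of $2n$ distinct vertices. They then yield two independent copies of $W$.
  Hence $\E[W_{m}^{j}\mid U]\to\E[W^{j}]$ in $L^{2}$ for every $j$. Along a
  subsequence, the conditional distribution of $W_{m}$ thus converges almost surely
  to that of $W$. Its mean, its variance and both sides of the bound pass to the
  limit.
\end{proof}

The motif may grow with $n$, since the constant is polynomial in $v$. By
Example~\ref{ex:binomial}, the bound has the right order for the number of
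hyperedges of a sparse Erd\H{o}s--R\'enyi hypergraph. We do not claim that it gives
the best rate in each particular model.

\subsection{Asymptotic normality}

We now fix $G$ and let $n\to\infty$. We take the sources $U_{\beta}$,
$\beta\subset[n]$, as the independent variables. The operators $\Delta_{\beta}$,
$\Gamma$ and $\mathsf{L}$ refer to them.

\begin{theorem}
  \label{thm:motif-iff}
  Consider the model \eqref{eq:AH} and fixed motifs.
  \begin{enumerate}
    \item Let $W_{n}$ be $\bar N_{G}$ or $\tilde N_{G}$. Then $W_{n}$ converges in
          distribution to $\Normal(0,1)$ if and only if it satisfies
          \eqref{eq:lindeberg}. Any subsequential limit of $W_{n}$ with light tails is
          Gaussian, possibly constant.
    \item If finitely many such statistics converge separately to $\Normal(0,1)$,
          then all their joint subsequential limits are Gaussian vectors.
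    \item Write $\bar N_{G}=W'_{n}+W''_{n}$ with $W''_{n}=\E[\bar N_{G}\mid Z]$. Then
          $\bar N_{G}$ converges to $\Normal(0,1)$ if and only if both
          $d_{W}(W'_{n},\Normal(0,\var[W'_{n}]))$ and
          $d_{W}(W''_{n},\Normal(0,\var[W''_{n}]))$ tend to $0$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  All these statistics have degree at most $2^{v}$ and variance at most $1$. For
  $n>k$, each $\beta$ has at least $n$ images under the permutations of $[n]$. By
  symmetry, each jump has a second moment at most $2^{v+1}/n$. Hence these
  statistics and their linear combinations are null arrays. Item 1 follows from
  Theorems~\ref{thm:feller} and \ref{thm:levy}. For item 2, a linear combination of
  Gaussian random variables has light tails, whatever their joint distribution.
  Thus Theorem~\ref{thm:levy} applies to each linear combination.

  For item 3, we may assume that the pair $(W'_{n},W''_{n})$ and the two variances
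  converge. If both distances tend to $0$, the squares of $W'_{n}$ and $W''_{n}$
  are uniformly integrable. The limit of the sum has then variance $1$, and it is
  Gaussian as in item 2. Conversely, assume that $\bar N_{G}$ converges to
  $\Normal(0,1)$. As in the proof of Theorem~\ref{thm:feller}, there are $G_{n}$
  with $\|\bar N_{G}-G_{n}\|_{2}\to0$ and $\|G_{n}\|_{r}\to\|\Normal\|_{r}$ for all
  $r$. Conditional expectation is a contraction of every $L^{r}$. Hence $W'_{n}$
  and $W''_{n}$ have uniformly integrable squares and their limits have light
  tails. Theorem~\ref{thm:levy} concludes the proof.
\end{proof}

Thus a non-Gaussian latent part can never be offset by the hyperedge part. On the
other hand, \eqref{eq:lindeberg} cannot be replaced by the convergence of finitely
many moments.

\begin{example}
  Let $h_{n}$ and $F_{n}$ be as in Proposition~\ref{prop:moments}, with the vertex
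  sources as variables, and take $k=4$. Given these sources, let $\alpha$ be a
  hyperedge with probability
  $\frac12+c\sqrt n\sum_{\{i,j\}\subset\alpha}h_{n}(U_{i},U_{j})$, where $c>0$ is
  small. Let $G$ be a single hyperedge. Then
  \begin{equation*}
    \E[N_{G}\mid Z]=\frac12\binom n4+c\sqrt n\binom{n-2}{2}F_{n},
  \end{equation*}
  whereas $N_{G}-\E[N_{G}\mid Z]$ is $O(n^{2})$ in every $L^{r}$. Hence the first
  $M$ moments of $\bar N_{G}$ converge to those of $\Normal(0,1)$, but $\bar N_{G}$
  is not asymptotically normal.
\end{example}

\end{document}
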